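# Covert Learning of Finite Automata: The Power of Secret Examples and the Limits of Masking

Claude

*Autonomous unpublished manuscript*

## Abstract

A covert learner (Canetti and Karchmer, TCC 2021) makes membership queries that tell an observer no more than random examples would. We ask how far this is possible for finite automata, the classical example of a class for which queries help. We show:

- If the learner holds random examples that are never revealed, then automata of polynomial width can be agnostically learned under the uniform distribution in polynomial time, with perfect privacy and statistical soundness. No hardness assumption is needed, and the same holds for decision trees and halfspaces.
- If any two of the learner's labeled points may be observed together, then no efficient covert learner that masks its queries afresh, in batches of constant size, learns automata under the uniform distribution. This assumes that Goldreich's generator on random hypergraphs has arbitrary polynomial stretch. It covers adaptive learners, and the masking techniques of Canetti–Karchmer and Holmgren–Jawale.

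Two simpler lower bounds, also under cryptographic assumptions, need no masking restriction. They show that the first result extends neither to all input distributions nor to public examples. Whether the restriction can be removed from the second result remains open.

## 1 Introduction

**A motivating scenario.** A chemist, Dana, studies chains of $n$ monomers of two kinds. She suspects that the stability of a chain is largely decided by a process that moves along it with a small memory, that is, by a finite automaton. She owns an archive of measurements on random chains, but knows no efficient way to fit an automaton to such data. Designed experiments would help, and an outside laboratory is willing to run them.

The textbook experiments combine a list of prefixes with a list of suffixes [Ang87]. The laboratory would recognize this pattern and could fit the model itself. Dana wants instead:

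- *Learning:* a model about as accurate as the best small automaton, even if no automaton is exactly right.
- *Hiding:* experiments that look like measurements on random chains.
- *Verifiability:* protection from falsified results.

Canetti and Karchmer [CK21] formalized these goals. They study parities, heavy Fourier coefficients, decision trees and juntas, using two tools. One is to *mask* each query with fresh pseudorandomness. The other is to correlate queries with *secret examples*. Can either tool reach automata? We find that the second can, and that under a standard assumption the first cannot.

### 1.1 Our Contributions

#### 1.1.1 The Models

In the *basic* model of [CK21], the queries and responses must be simulatable from random examples, against a distinguisher that knows the concept. In their verifiable models, an intermediary may also alter responses, and the learner holds some correctly labeled random examples. These stay secret forever (the *fully private* model), leak after the interaction (the *intermediate* model), or are known from the start (the *public* model). Holmgren and Jawale [HJ23] instead divide the queries among several servers, not all of which collude.

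#### 1.1.2 Overview of Results

In the fully private model, [CK21, Theorem 3.20] treats concepts that are exactly $O(\log n)$-juntas. The unconditional multi-server learners of [HJ23] reach Fourier-sparse functions. Automata are beyond both: inner product modulo 2 has width 4, and all its Fourier coefficients have magnitude $2^{-n/2}$.

**Theorem 1.1.** *(Informal version of Theorem 2.5) In the fully private model, under the uniform distribution, width-$w$ automata are improperly agnostically learnable to error $\mathrm{OPT}+\epsilon$, with perfect privacy and statistical soundness, in time $\mathrm{poly}(n,w,1/\epsilon,\log(1/\delta))$. So are halfspaces and decision trees of size $w$.*

The learner may also apply a secret, efficiently invertible change of coordinates to the hypothesis class. This choice is hidden perfectly.

Our main lower bound concerns *$t$-masked* learners. These choose points in batches of at most $t$, and every long stretch of each point is unpredictable from the learner's state before the batch. The masked queries of [CK21] have $t=1$, the $k$-server learner of [HJ23] has $t=k$, and our learner has $t=2$.

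**Theorem 1.2.** *(Informal version of Theorem 3.5) Assume random local pseudorandom generators with arbitrary polynomial stretch, and let $t$ be constant. Then no efficient $t$-masked learner covertly learns width-$n$ automata under the uniform distribution in the basic model, in the intermediate model, or against two colluding servers. Under the subexponential form of the assumption, this holds for $t=n^{o(1)}$.*

Among masked learners the boundary is therefore sharp. Pairs suffice when one point of each pair stays secret, and no constant batch size suffices when any two points may be seen together. Building the masks from stronger cryptography does not help. We know of no earlier covert learner, or covert lower bound, for automata.

**Theorem 1.3.** *(Informal version of Theorems 3.4 and 3.9) With no masking restriction:*

1. *If there are pseudorandom functions in $\mathsf{NC}^1$, then width-10 automata under the uniform distribution on a certain subspace have no efficient covert learner, even in the fully private model.*
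2. *Under the polynomial assumption of Theorem 1.2, width-$n$ automata have no efficient verifiable agnostic learner in the public model, even without privacy.*

All our lower bounds take the number of queries to be fixed by the parameters, so that it cannot carry information about the concept to the simulator.

#### 1.1.3 Algorithmic Ideas

**Learning from half-secret pairs.** The learner takes a secret example $uv$ and queries $u'v$, where $u'$ is a new random prefix. This query is exactly uniform. The pair, however, gives an estimate of the correlation between functions of the prefix that the concept induces. Sweeping from left to right, we keep only the few directions in which this correlation is large. The result is a weak hypothesis, which we boost.

**Against masking.** Our hard automaton hashes its input to a hyperedge and outputs the corresponding bit of Goldreich's generator. A hyperedge has only $O(\log n)$ bits. A reduction can therefore resample the learner's fresh coins until a batch hashes to the next hyperedges of its challenge.

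This works unless two points of a batch agree on a long block. To exclude that, we add a secret linear function, concealed by a separate generator on each block. Two points that agree on a block cancel its generator and expose one bit of the linear function. A simulator cannot know this bit.

### 1.2 Real World Applications

For outsourced experiments, Theorem 1.1 lets a private archive of uniform samples serve as a one-time pad for experimental design. For model extraction [CK21, Kar23], it shows that two accounts suffice to extract an automaton while each account submits independent uniform queries. Theorem 1.2 is evidence that examining accounts in pairs is a stronger defense. These are polynomial-time statements, and we have not tried to make the exponents practical.

### 1.3 Related Work

**Covert learning.** Splitting correlated pairs between two parties appears in [IKOS19] for juntas and in [HJ23] for Goldreich–Levin. Hidden test queries are used in [GRSY21, CK21]. We use both ideas. Quantum versions of the model are studied in [ACKM25].

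**Sweeping and boosting.** Our sweep is a classical counterpart of matrix product state tomography [CPF+10], whose agnostic analysis is due to Bakshi et al. [BBK+24]. The boosting is that of Kalai and Kanade [KK09]. Gheorghiu [Ghe26] also tracks the loss of correlation block by block, using grids of queries. We do not claim agnostic learning with ordinary queries as a contribution. What matters here is that independent pairs, with one public point each, are enough.

**Hardness.** Daniely and Vardi [DV21] showed, from the assumption we use, that automata are hard to learn from uniform *examples*. Our warm-up uses the repeated inputs of [PW90, KV94] and is in the spirit of [AK95].

Applebaum and Raykov [AR16] hash chosen inputs into Goldreich's generator, assuming security on every good expander. Expansion alone is now known to be insufficient for the XOR-MAJ predicate and for noisy XOR [HS26, BLRS26]. We use only random hypergraphs. Our hash is a form of tabulation hashing [Tho13], analyzed by a leftover hash lemma for correlated inputs as in [KPSY09].

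## 2 Covert Verifiable Learning of Automata

### 2.1 Preliminaries

In this section labels lie in $\{-1,1\}$. Inner products and norms are taken under the uniform distribution, and $\mathrm{err}(h)=\Pr_x[h(x)\ne f(x)]$.

**Definition 2.1.** *A width-$w$ automaton reads $x_1,\dots,x_n$ in order and has at most $w$ possible states after each bit. Transitions may depend on the position. The last state determines the output.*

**Definition 2.2.** *The split norm $\kappa(g)$ is the least $B$ such that, for every $i\in[n]$, one can write*
$$g(uv)=\sum_l a_l(u)\,b_l(v),\qquad u\in\{0,1\}^i,\ v\in\{0,1\}^{n-i},$$
*with $\sum_l\|a_l\|\|b_l\|\le B$. For a bijection $\sigma$ of $\{0,1\}^n$, let $\mathcal H_{B,\sigma}=\{g\circ\sigma: g\text{ Boolean},\ \kappa(g)\le B\}$.*

**Lemma 2.3.** *The split norm is at most $\sqrt w$ for a width-$w$ automaton, $s$ for a decision tree with $s$ leaves, and $2n+3$ for a halfspace.*

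*Proof.* For an automaton, let $a_l$ indicate that $u$ leads to state $l$, and let $b_l$ be the output from that state. The cost is $\sum_l\sqrt{\Pr[a_l=1]}\le\sqrt w$. A tree is a signed sum of $s$ subcube indicators, each of which factors across every cut.

Write a halfspace as $a(u)>b(v)$, and replace all values of $a$ and $b$ by their ranks in the combined list. Ranks have $n+1$ bits. The indicator of $a>b$ is the sum, over strings $p$ of length at most $n$, of
$$\mathbf 1[a(u)\text{ begins with }p1]\cdot\mathbf 1[b(v)\text{ begins with }p0].$$
By Cauchy–Schwarz, the strings of one length cost at most 1 in total. Passing from the indicator to a sign gives $2(n+1)+1$. □

### 2.2 Definition of the Task

**Definition 2.4.** ***Fully private model*** *(after [CK21, Definition B.4]). The learner receives $\mathcal H,\epsilon,\delta$ and secret uniform examples of $f$. It queries $f$ through an intermediary, and then outputs a hypothesis or rejects. Call $h$ good if $\mathrm{err}(h)\le\min_{g\in\mathcal H}\mathrm{err}(g)+\epsilon$. For every $f$ we require:*

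- *Completeness. With an honest intermediary, the output is good with probability at least $1-\delta$.*
- *Statistical soundness. With any intermediary, even an unbounded one that knows $f$, the probability of accepting a hypothesis that is not good is at most $\delta$.*
- *Perfect privacy. The intermediary's view can be sampled exactly from random examples, without knowing which $\mathcal H$ in the collection was chosen.*

#### 2.2.1 Discussion

We bound the joint probability of accepting and being wrong, as in [GRSY21], whereas [CK21] write the bound conditionally on acceptance. Ours gives the conditional bound $\delta/p$ for an intermediary that is accepted with probability $p$. Our running time allows exponentially small $\delta$.

One cannot hide $\sigma$ by learning the union of the classes $\mathcal H_{B,\sigma}$. If one-way functions exist, that union contains the first output bit of a pseudorandom permutation.

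### 2.3 The Construction

**Overview.** The bijection $\sigma$ is given by circuits for it and its inverse. We learn $f\circ\sigma^{-1}$ by applying $\sigma$ to example points and $\sigma^{-1}$ to outgoing queries. Both maps preserve the uniform distribution, so we may assume that $\sigma$ is the identity.

An *$i$-pair* is a labeled pair $(uv,u'v)$, where $u,u'\in\{0,1\}^i$ and $v\in\{0,1\}^{n-i}$ are independent and uniform. For $B\ge1$ and $\epsilon,\delta\in(0,1)$, set
$$\theta=1/\lceil 4nB/\epsilon\rceil,\quad T=16/\theta^2+1,\quad q=2^{14}(n+1)T/\theta^8,\quad \lambda=\lceil\log_2(3/\delta)\rceil .$$
The first routine takes a function $r:\{0,1\}^n\to[-1,1]$ that can be evaluated at any point whose label is known.

> **Algorithm 1: $\mathsf{Sweep}(r)$**
>
> Let $V_0=\mathbb R$, with basis $\{1\}$. For $i=1,\dots,n$:
>
> 1. Multiply each basis function of $V_{i-1}$ by $1$ and by $(-1)^{u_i}$. This gives an orthonormal basis $(\phi_a)$ of a space $W_i$ of functions on $\{0,1\}^i$.
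> 2. Average $\phi_a(u)\,r(uv)\,r(u'v)\,\phi_b(u')$ over $q$ unused $i$-pairs. Symmetrize to obtain a matrix $\hat A$.
> 3. Find an orthogonal $U$ and a diagonal $\Delta$ with $\|U^{\mathsf T}\hat AU-\Delta\|_F\le\theta^2/8$. Rotate the basis by $U$.
> 4. Keep the basis functions whose entry in $\Delta$ is at least $\theta^2/2$. They span $V_i$. If there are none, or more than $4/\theta^2$, return nothing.
>
> Return any basis function of $V_n$.

A suitable $U$ with rational entries can be found in polynomial time by rounding $\hat A$ and applying Jacobi's method with rational rotations. Each basis function is then evaluated exactly by a product of at most $n$ small matrices.

Let $\rho(z)=\min\{1,\max\{0,1-z\}\}$ and $\mathrm{sign}(0)=1$.

> **Algorithm 2: $\mathsf{Boost}$**
>
> Let $Z_0=0$. For $j=0,\dots,T-1$:
>
> 1. Put $h_j=\mathrm{sign}(Z_j)$ and $r_j=f\cdot\rho(fZ_j)$.
> 2. The candidates are $-h_j$ and, if $\mathsf{Sweep}(r_j)$ returns some $\phi$, also $\pm\phi$.
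> 3. Choose the candidate $\psi$ with the largest empirical correlation with $r_j$ on $q$ unused examples. Put $Z_{j+1}=Z_j+(\theta/4)\psi$.
>
> Return the list $h_0,\dots,h_{T-1}$.

> **Algorithm 3: $\mathsf{CVLA}$**
>
> 1. For each $i$-pair needed by $4\lambda$ independent runs of $\mathsf{Boost}$, take two unused secret examples $uv$ and $x$, and draw a uniform $u'\in\{0,1\}^i$. Send the *couple* of queries $u'v$ and $x$, in random order.
> 2. Reject if any response on a test point $x$ differs from its known label.
> 3. Perform the runs on the pairs $(uv,u'v)$, using further secret examples where $\mathsf{Boost}$ needs examples.
> 4. Output the listed hypothesis with the least error on $O(\epsilon^{-2}\log(\lambda T/\delta))$ unused secret examples.

**Theorem 2.5.** *For every $f:\{0,1\}^n\to\{-1,1\}$, $\mathsf{CVLA}$ satisfies Definition 2.4 for the collection $\{\mathcal H_{B,\sigma}\}_\sigma$. Its queries are nonadaptive, and their number depends only on $n,B,\epsilon,\delta$. It runs in time polynomial in $n,B,1/\epsilon,\log(1/\delta)$ and the circuit sizes of $\sigma$ and $\sigma^{-1}$.*

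We analyze the three algorithms in order.

**Lemma 2.6.** *Suppose $\kappa(g)\le B$ and $\langle r,g\rangle>n\theta B$. Except with probability $2^{12}n/(q\theta^8)$, $\mathsf{Sweep}(r)$ returns a unit vector $\phi$ with $|\langle r,\phi\rangle|\ge\theta/2$.*

*Proof.* On functions of $i$ bits, define the positive semidefinite form
$$R_i(\phi,\psi)=\mathbb E_v\Big[\mathbb E_u[\phi(u)r(uv)]\cdot\mathbb E_{u'}[\psi(u')r(u'v)]\Big].$$
Its trace is $\|r\|^2\le1$, by Parseval's identity. Let $A$ be its matrix in the basis $(\phi_a)$.

Condition on the earlier steps. Each term averaged in step 2 has mean $A_{ab}$. Its second moment is at most $\mathbb E[\phi_a(u)^2\phi_b(u')^2]=1$, because $u$ and $u'$ are independent. Since $\dim W_i\le8/\theta^2$, we have $\mathbb E\|\hat A-A\|_F^2\le64/(q\theta^4)$. By Markov's inequality, $\|\hat A-A\|_F\le\theta^2/8$ except with probability $2^{12}/(q\theta^8)$.

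Assume this at every step, so that $U^{\mathsf T}AU$ is within $\theta^2/4$ of $\Delta$ in operator norm. Every kept function has $R_i(\phi,\phi)\ge\theta^2/4$, so at most $4/\theta^2$ are kept. Every $\phi$ in the span of the discarded functions has $R_i(\phi,\phi)\le\theta^2\|\phi\|^2$.

Let $Q_i$ be the projection onto the discarded span. Let $\Pi_i$ be the projection onto $V_i\otimes L^2(\{0,1\}^{n-i})$. Then $\Pi_0=I$ and $\Pi_{i-1}-\Pi_i=Q_i\otimes I$. By Cauchy–Schwarz,
$$|\langle r,(Q_ia)\otimes b\rangle|\le R_i(Q_ia,Q_ia)^{1/2}\|b\|\le\theta\|a\|\|b\|.$$
Summing over a decomposition of $g$ at cut $i$ gives $|\langle r,(\Pi_{i-1}-\Pi_i)g\rangle|\le\theta B$.

If some $V_i$ were zero, telescoping would give $\langle r,g\rangle\le n\theta B$, contrary to the hypothesis. So a function $\phi\in V_n$ is returned, and $\langle r,\phi\rangle^2=R_n(\phi,\phi)\ge\theta^2/4$. □

**Proposition 2.7.** *Let $g$ be Boolean with $\kappa(g)\le B$. Given correct labels, with probability at least $3/4$, $\mathsf{Boost}$ lists some $h_j$ with $\mathrm{err}(h_j)\le\mathrm{err}(g)+\epsilon/2$.*

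*Proof.* All candidates have norm 1. By Chebyshev's inequality, the correlations in step 3 are accurate to $\theta/8$ except with probability $128/(q\theta^2)$ per round. By the choice of $q$, with probability at least $3/4$ neither this failure nor that of Lemma 2.6 ever occurs. Assume so, and suppose that every $h_j$ has error above $\mathrm{err}(g)+\epsilon/2$.

Where $h_j\ne f$ we have $r_j=f$. Where $h_j=f$ we have $f\cdot(g-h_j)\le0$ and $0\le\rho\le1$. Hence
$$\langle r_j,g-h_j\rangle\ge\langle f,g-h_j\rangle>\epsilon .$$
So either $\langle r_j,-h_j\rangle>\epsilon/2$ or $\langle r_j,g\rangle>\epsilon/2>n\theta B$. In both cases some candidate has correlation at least $\theta/2$, and the chosen one has $\langle r_j,\psi\rangle\ge\theta/4$.

Let $\Phi(z)=\int_z^\infty\rho$. Since $\rho$ is 1-Lipschitz, $\Phi(z+a)\le\Phi(z)-\rho(z)a+a^2/2$. Therefore
$$\mathbb E\,\Phi(fZ_{j+1})\le\mathbb E\,\Phi(fZ_j)-\frac{\theta^2}{16}+\frac{\theta^2}{32}.$$
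The potential starts at $1/2$ and is nonnegative, yet it drops by at least $T\theta^2/32>1/2$. This is a contradiction. □

**Proposition 2.8.** *$\mathsf{CVLA}$ has perfect privacy.*

*Proof.* Each query is uniform and is made from its own example and coins. So the queries are independent and uniform, even given the order chosen in each couple. The simulator runs the intermediary on the same number of random examples. □

**Proposition 2.9.** *$\mathsf{CVLA}$ has completeness and statistical soundness.*

*Proof.* By the last proof, the orders are independent of the intermediary's view, and hence of its alterations. Each altered couple therefore causes rejection with probability at least $1/2$, independently. The probability of altering at least $\lambda$ couples without rejection is at most $2^{-\lambda}\le\delta/3$.

Fix an optimal $g$. Call a run *successful* if, on correct labels, it would meet the conclusion of Proposition 2.7. Fewer than $\lambda$ runs are successful with probability at most $2^{4\lambda}4^{-3\lambda}\le\delta/3$.

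Outside these two events, acceptance implies that some successful run was left untouched. The examples in step 4 are independent of all the lists. By Hoeffding's inequality, they estimate every listed error to within $\epsilon/4$, except with probability $\delta/3$. The output is then good. Finally, an honest intermediary is never rejected. □

*Proof of Theorem 2.5.* Combine Propositions 2.8 and 2.9. The dimension check in $\mathsf{Sweep}$ keeps the running time polynomial even on corrupted data. □

**Remark 2.10.** With two non-colluding servers that answer correctly, the learner can obtain its secret examples from the second server. Each server then sees independent uniform queries.

## 3 Limits of Covert Learning

### 3.1 Definitions

From now on labels lie in $\{0,1\}$ and $\epsilon=\delta=1/10$. Learners run in polynomial time on any labels, output circuits, and make a number of queries fixed by the parameters. Distinguishers are nonuniform.

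**Definition 3.1.** *Associate with an honest execution polynomially many views, each a list of correctly labeled points. Suppose that an efficient simulator, given an index $v$ and polynomially many random examples, outputs a list indistinguishable from view $v$, even to a distinguisher that knows the concept. The learner is then*

- *point-private if every query lies in some view;*
- *pair-private if every two labeled points that it holds, whether queries or examples, lie in a common view.*

**Definition 3.2.** ***Masked learner.*** *A learner is $t$-masked if its execution can be divided into epochs as follows. In each epoch it draws fresh randomness, computes from this and its current state a batch of at most $t$ points, and then receives their labels. For every constant $C$, all large $n$, and every state at the start of an epoch, each point of the batch takes any given value on any $\lfloor n/(Ct)\rfloor$ consecutive coordinates with probability at most $n^{-Ct}$.*

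*The point of a random example counts as fresh randomness, and joins the batch, in the epoch where it is first read. Asking again for a known label is free.*

For tables $z=(z_1,\dots,z_k)$ with $z_j\in\{0,1\}^N$, a predicate $P$, and $e\in[N]^k$, let $F_z(e)=P(z_1[e_1],\dots,z_k[e_k])$.

**Assumption 3.3.** ***Random local generators*** *[Gol00, DV21]. For every constant $s$ there are a constant $k$ and a predicate $P$ with the following property. For uniform $z$ and all large $N$, no polynomial-size circuit distinguishes $N^s$ pairs $(e,F_z(e))$, with independent uniform $e$, from uniform pairs with advantage above $1/3$. The subexponential form allows size $2^{N^\gamma}$ for some $\gamma=\gamma(s)>0$.*

#### 3.1.1 Discussion

Consider the honest intermediary that outputs everything it sees. It shows that learners in the fully private model are point-private, and that learners in the intermediate and public models are pair-private. Learners in the basic model are pair-private, with the transcript as the only view. So are multi-server learners that tolerate two colluding servers, with one view for each pair of servers.

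Definition 3.2 allows adaptivity, long-term keys, and any order of sending the queries. It holds with $t=1$ if each query receives fresh Bernoulli noise of rate between $n^{-1/2}$ and $1/2$, as the masked queries of [CK21] do. For $t=n^{o(1)}$, it holds for independent $t$-tuples of individually uniform points, as in [HJ23].

Assumption 3.3 is usually stated with a single table. That form implies ours: use $kN$ variables and exponent $s+1$, and keep the hyperedges whose $j$th vertex lies in the $j$th part for every $j$.

### 3.2 A Warm-Up: Other Input Distributions

Here the oracle evaluates the concept on the whole cube. With such an oracle and random examples, Angluin's algorithm learns automata under every distribution [Ang87].

**Theorem 3.4.** *Assume there are pseudorandom functions in $\mathsf{NC}^1$. Then there are explicit subspaces $Y_n\subseteq\mathbb F_2^n$ such that no point-private learner learns width-10 automata under the uniform distribution on $Y_n$.*

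*Proof.* Let the pseudorandom function have $d$-bit inputs. By Barrington's theorem, logarithmic-depth circuits have width-5 branching programs of polynomial length [Bar89]. After inserting idle steps, the function with any given key equals $A(y^R)$. Here $A$ is a width-5 automaton, and $y^R$ consists of $R=\mathrm{poly}(d)$ copies of $y$.

Let $n=Rd$ and $Y_n=\{y^R\}$. The concept is $f(x)=A(x)\oplus\langle r,x\rangle$ for a uniform $r\in Y_n^\perp$. It has width 10.

Random examples are independent of $r$. So if a simulated view contains a point outside $Y_n$, the first such point is mislabeled with probability $1/2$. Real views have no wrong labels, and the distinguisher knows $f$. Hence simulated views, and therefore real queries, leave $Y_n$ only with negligible probability.

The learner can thus be run with oracle access to the pseudorandom function alone. Testing its hypothesis on $n$ new points distinguishes that function from a random one. □

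### 3.3 Masked Queries Under the Uniform Distribution

**Theorem 3.5.** *Under Assumption 3.3, for every constant $t$, no $t$-masked pair-private learner learns width-$n$ automata under the uniform distribution. Under the subexponential form, the same holds for every $t=n^{o(1)}$.*

#### 3.3.1 The Construction

Suppose that such a learner exists. Let $n^c$, with $c\ge1$, bound its number of epochs, its number of views, and the number of examples used by its simulator. Take $k$ and $P$ for $s=8c+12$. Let $N$ be a large power of two and $n=N^4$. A challenge then contains $n^{2c+3}$ pairs, which is enough for every distinguisher below.

Identify $[N]$ with $\mathbb F_2^{\log N}$. Put $L=C_0t$, where the constant $C_0$ is sufficiently large in terms of $c$ and $k$. Cut the input into $K=kL$ consecutive *blocks* of length $\lfloor n/K\rfloor$, leaving any remaining coordinates at the end. Index the blocks by $J=(j,l)\in[k]\times[L]$, in lexicographic order.

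For each block choose a uniform linear map $\Lambda_J$ into $[N]$ and a uniform table $T_J:[N]\to[N]$. Define $H=(H_1,\dots,H_k)$ by
$$H_j(x)=\bigoplus_{l=1}^L T_{j,l}\big[\Lambda_{j,l}\,x^{j,l}\big].$$
Let $e^J(x)\in[N]^k$ be the first $k\log N$ bits of block $J$. With independent uniform $z$, $(z^J)_J$ and $r\in\mathbb F_2^n$, the concept is
$$f(x)=F_z(H(x))\oplus G(x),\qquad G(x)=\langle r,x\rangle\oplus\bigoplus_J F_{z^J}(e^J(x)).$$

An automaton for $f$ stores three elements of $[N]$: the partial value of $\Lambda_J$, the partial sum $H_j$, and the index being read for $F_{z^J}$. It also stores $2k$ predicate inputs and one parity bit. Its width is at most $2\cdot4^kN^3\le n$.

Two points are *separated* if they differ on every block. Two distinct points that agree on block $J$ form an *overlap* on $J$.

#### 3.3.2 The Analysis

We first show that privacy limits overlaps.

**Proposition 3.6.** *Over the choice of $f$ and the execution, the learner's labeled points contain an overlap with probability at most $1/3+o(1)$.*

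*Proof.* Fix a block $J$. A distinguisher can choose all of $f$ except $z^J$, and turn a challenge pair $(e,y)$ into an example as follows. It picks a uniform $x$ with $e^J(x)=e$, and uses $y$ in place of $F_{z^J}(e)$ to compute the label. A real challenge gives uniform examples of $f$. A uniform challenge gives uniform points with uniform labels, independent of everything the distinguisher chose for $f$.

*Step 1.* We claim that for large $N$, every $v$ and every $J$, the simulator for view $v$, run on uniform labels, outputs an overlap on $J$ with probability below $n^{-c-2}$.

Otherwise, embed the challenge in block $J$ and run this simulator $n^{c+3}$ times on disjoint examples. Take the first overlap $x,x'$ on $J$, with claimed labels $y,y'$. Accept if it exists and $y\oplus y'\ne f(x)\oplus f(x')$. The right side can be computed without $z^J$, since the two terms involving $z^J$ cancel.

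On a real challenge, acceptance requires a wrong label. By privacy this has negligible probability. On a uniform challenge, an overlap is found with probability $1-o(1)$, and it is independent of $r$. As $x\ne x'$, the bit $\langle r,x\oplus x'\rangle$ is uniform. The distinguisher thus accepts with probability $1/2-o(1)$, contradicting Assumption 3.3.

*Step 2.* Now run the simulator $n$ times for every view, on disjoint examples, and accept if any output contains an overlap. On uniform labels, Step 1 bounds the acceptance probability by $n\cdot n^c\cdot Kn^{-c-2}=o(1)$. By Assumption 3.3, it is at most $1/3+o(1)$ on examples of $f$.

For fixed $f$, let $p(f)$ be the probability of an overlap in the real execution. Every overlap lies in a view. So, by privacy, the probabilities of an overlap in the simulated views sum to at least $p(f)-\mathrm{negl}(n)$. The test accepts with probability at least
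$$1-e^{-np(f)}-\mathrm{negl}(n)\ge p(f)-o(1).$$
Averaging over $f$ completes the proof. □

Next we show that $H$ maps a fresh, separated batch to nearly uniform hyperedges. Put $M=N^{kt}$.

**Lemma 3.7.** *Let $X$ be a random $t$-tuple of pairwise separated points, whose distribution does not depend on $H$. Suppose that the $2t$ points of two independent copies fail to be pairwise separated with probability at most $\beta$. Let $\mu_H(e)=\Pr_X[H(X)=e]$. Then for $\zeta>0$,*
$$\Pr_H\Big[\max_e|\mu_H(e)-1/M|>\zeta/M\Big]\le\frac{M^2}{\zeta^2}\big(\beta+kN^{-L/2}\big).$$

*Proof.* Fix $2t$ pairwise separated points. Each $\Lambda_J$ fails to be injective on their $J$th blocks with probability at most $2t^2/N\le N^{-1/2}$, independently over $J$. So, except with probability $kN^{-L/2}$, every $j$ has an $l$ for which $\Lambda_{j,l}$ is injective. In that case the tables make all $2t$ hash values independent and uniform. Hence
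$$\mathbb E_H\sum_e(\mu_H(e)-1/M)^2=\Pr[H(X)=H(X')]-1/M\le\beta+kN^{-L/2}.$$
Apply Markov's inequality. □

**Proposition 3.8.** *A circuit of size $n^{O(t)}$ distinguishes the two distributions of Assumption 3.3 with advantage at least $17/30-o(1)$.*

*Proof.* After the learner outputs its hypothesis, append $n$ epochs that each contain one uniform *check point*. Let $m=n^c+n$ and $\zeta=1/(nm)$. Bring every batch to exactly $t$ points by replacing repetitions and missing entries with new uniform points. With overwhelming probability, the added points are separated from all others.

*An experiment.* Choose $f$, and do the following in each epoch.

1. Draw the epoch's randomness. If the batch is not pairwise separated, stop and output 0.
2. Let $X$ be the distribution of the batch, given the state at the start of the epoch and given that the batch is pairwise separated. By independent sampling, estimate every $\mu_H(e)$ to within $\zeta/M$. If some estimate differs from $1/M$ by more than $2\zeta/M$, stop and output 1.
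3. Supply the labels of the batch drawn in step 1.

At the end, output 1 exactly when the hypothesis agrees with the labels of at least $3n/4$ check points.

Call an epoch *thin* if, given its starting state, step 1 passes with probability below $\zeta$. The probability of ever passing a thin epoch is at most $m\zeta=o(1)$. In all other epochs, $(nM/\zeta)^{O(1)}$ trials suffice for step 2, with failure probability $2^{-n}$. We cut off all sampling at this bound.

*With labels from $f$.* Output 0 requires an unseparated batch or a failed final check. By Proposition 3.6 and the learning guarantee, the output is 1 with probability at least
$$1-\tfrac13-\tfrac1{10}-o(1)=\tfrac{17}{30}-o(1).$$

*With independent uniform labels.* The learner's sequence of states is now independent of $H$. Take a constant $C\ge kC_0$ in Definition 3.2. Each block of each padded point takes any given value with probability at most $2n^{-Ct}$. In an epoch that is not thin, Lemma 3.7 therefore applies with $\beta\le2t^2Kn^{-Ct}/\zeta$. So step 2 ever stops the experiment with probability at most
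$$\frac{mM^2}{\zeta^2}\Big(\frac{2t^2K}{\zeta}\,n^{-Ct}+k\,n^{-C_0t/8}\Big)+o(1).$$
Since $K\le n$, the factors multiplying $n^{-Ct}$ and $n^{-C_0t/8}$ are $n^{O(t)}$, with a constant that depends only on $c$ and $k$. The bound is thus $o(1)$ for large $C_0$. The final check also passes with probability $o(1)$. So the output is 1 with probability $o(1)$.

*The distinguisher.* It chooses $H$ and $G$ and runs the experiment with a different step 3. It takes the next $t$ challenge pairs $(e_a,y_a)$. It redraws the epoch's randomness until the batch $(x_a)$ is pairwise separated and $H(x_a)=e_a$ for all $a$. It continues with that randomness and the labels $y_a\oplus G(x_a)$.

Suppose that the epoch is not thin and that step 2 passed with accurate estimates. Then every $\mu_H(e)$ lies in $(1\pm3\zeta)/M$. Each redraw therefore succeeds with probability at least $\zeta/(2M)$, well within the sampling bound.

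In the experiment, the randomness that reaches step 3 can be generated by drawing $e\sim\mu_H$ and then conditioning on a separated batch with hash $e$. The distinguisher does the same with a uniform $e$. For every fixed $z$, this changes the distribution of the epoch by at most $3\zeta$ in statistical distance.

Its labels are those of $f$ on a real challenge, and are independent and uniform otherwise. Over all epochs it is therefore within $3m\zeta+o(1)=o(1)$ of the corresponding experiment. Its size is $n^{O(t)}$. □

*Proof of Theorem 3.5.* The advantage in Proposition 3.8 exceeds $1/3$ for large $N$. The size $n^{O(t)}$ is polynomial for constant $t$, and is $2^{N^{o(1)}}$ for $t=n^{o(1)}$. This contradicts the respective form of Assumption 3.3. □

The proof needs fresh randomness in each batch. It does not cover a learner whose queries are all determined by one long secret codeword, with no added noise. We have not been able to rule out such learners.

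### 3.4 Verifiability With Public Examples

Canetti and Karchmer argue informally that verification from public examples needs a promise on the concept [CK21, Section 3.4]. For automata we can confirm this.

**Theorem 3.9.** *Under Assumption 3.3, no learner in the public model is both complete and computationally sound for agnostically learning width-$n$ automata under the uniform distribution, when the concept may be any efficiently computable function. This holds even if error $\alpha\cdot\mathrm{OPT}+1/10$ is allowed, for any $\alpha$.*

*Proof.* Let $n=N^4$, and take $s$ large enough to supply the learner's examples and $n$ more. Turn challenge pairs into examples by placing $e$ in the first $k\log N$ bits of a uniform point. Run the learner with an intermediary that answers by the given label on each public example, and by a consistent random bit elsewhere. Output 1 if the learner accepts a hypothesis that agrees with fewer than $3/4$ of the $n$ remaining examples.

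On a real challenge, the concept is an automaton of width at most $2^kN\le n$, so $\mathrm{OPT}=0$. By soundness, the output is 1 with probability at most $1/10+o(1)$.

On a uniform challenge, the execution is negligibly close to an honest one with a random concept. That concept may be replaced by an efficiently computable function of sufficiently large polynomial independence. By completeness, the learner accepts with probability at least $9/10-o(1)$. Its hypothesis is independent of the remaining labels, so the output is 1 with probability at least $9/10-o(1)$. This contradicts Assumption 3.3. □
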